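# Best Error Bounds from Two Function Values Can Be Uncomputable for Almost Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A feasible vector proves, from the matrix $M$ and one value of the increasing diagonal function $\varphi$, that the complementarity problem for $Mx+\varphi(x)$ has a solution near a given point. We ask for the best bound of this kind that follows from finitely many values of $\varphi$. For rational data and a P-matrix, this bound is rational and can be computed. For general rational data, we prove that its finite positive values are exactly the positive left-computable numbers. All of them occur with two function values, in one fixed dimension, and for matrices that differ from a triangular H-matrix in a single entry. Consequently, every algorithm that delivers valid bounds overestimates the best one by arbitrarily large factors. The construction works for an open set of function values, and also for values known only up to a small tolerance.

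**Keywords:** Complementarity problem, error bound, existence test, computability.

**Mathematics Subject Classification:** 90C33, 65G20, 03D35.

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$, and let $\varphi(x)=(\varphi_i(x_i))$ be a diagonal function on $\mathbb R^n_+$. Throughout, each $\varphi_i$ is continuous and increasing in the weak sense. The almost linear complementarity problem $NCP(F)$ asks for a vector $x^*$ with

$$x^*\ge0,\qquad F(x^*)\ge0,\qquad (x^*)^TF(x^*)=0,\qquad F(x)=Mx+\varphi(x).\tag{1.1}$$

Given an approximation $\hat x\ge0$, Alefeld and Wang [2] form an auxiliary linear complementarity problem from $M$, $\hat x$ and $\varphi(\hat x)$. Each of its feasible vectors yields a box around $\hat x$ that contains a solution of (1.1). The earlier bounds in [1, 5, 10] need an H-matrix or a P-matrix, whereas this test applies to any matrix. It may fail, however, and it uses only one value of $\varphi$, although an iterative method produces many. We ask whether it can be extended to a test that proves every bound implied by the available values.

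A *table* $\mathcal T$ is a nonempty finite list of conditions

$$\underline y^k\le\varphi(x^k)\le\overline y^k,\qquad x^k\in\mathbb R^n_+,\tag{1.2}$$

which at least one $\varphi$ satisfies. Exact values correspond to $\underline y^k=\overline y^k$. The *best error bound* is

$$R(M,\mathcal T,\hat x):=\sup_{\varphi\text{ satisfies }\mathcal T}\ \inf\{\|x^*-\hat x\|:\ x^*\text{ solves }NCP(F)\},\tag{1.3}$$

with the maximum norm and $\inf\emptyset=\infty$. Thus $R\le r$ means that the data guarantee a solution within distance $r$ of $\hat x$. This is the worst case point of view of information-based complexity [15].

A real number is called *left-computable* if an algorithm can list the rationals below it. Such a number need not be computable [14]. In Section 2 we show that, for rational data, $R$ is left-computable or infinite, and that it can be computed exactly for P-matrices.

Our main result, Theorem 4.1, is the converse of the first statement. For every left-computable $\omega\in(0,\frac12]$ we construct a rational matrix $M$ and an index $\nu$ such that the best error bound for $\hat x=0$, given $\varphi(0)$ and $\varphi(\mathbf 1)$, is

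$$R=\omega\,|F_\nu(\hat x)|\tag{1.4}$$

for all pairs of values in a nonempty open set. The matrix has a positive diagonal and only one nonzero entry above it. It follows that no mechanically checkable family of certificates can prove all valid bounds, even up to a constant factor.

Solvability of a single linear complementarity problem is NP-complete [6], and so decidable. For incompletely known systems, the closest work known to us is that of Franek and Krčál [7]. They ask whether every continuous perturbation of given size of a piecewise linear map has a zero. They prove that this is decidable for square systems, and their undecidability theorem needs more unknowns than equations. Franek, Ratschan and Zgliczynski [8] show that the topological degree detects solvability of square systems whenever it is robust under small continuous perturbations. Problem (1.1) is the square system $\min\{x,F(x)\}=0$. We show that guaranteed existence is undecidable for it when the uncertain part of $F$ is diagonal and increasing, however small that part is. Undecidability under infinitesimal perturbations is known for reachability in dynamical systems [3], and the form of our characterization follows that of Hochman and Meyerovitch [9] for entropies.

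As for notation, vector inequalities and minima are componentwise, $\mathbf 1=(1,\dots,1)^T$, $t^+=\max\{t,0\}$ and $\mathbb N=\{0,1,\dots\}$. A P-matrix has positive principal minors. A triangular matrix with positive diagonal is both a P-matrix and an H-matrix.

## 2 The Best Error Bound

We begin with a compactness argument.

**Lemma 2.1.** *If $NCP(F)$ has no solution in a compact set $\mathcal D\subset\mathbb R^n_+$, this remains true after any sufficiently small uniform change of $\varphi$ on $\mathcal D$.*

*Proof.* The function $\|\min\{x,F(x)\}\|$ is bounded away from zero on $\mathcal D$, and it changes by no more than $\varphi$ does. □

Theorem 2.1 of [2] assumes a bound on the difference quotients of $\varphi$, which does not enter the resulting box. Piecewise linear interpolation and Lemma 2.1 remove this assumption. Hence every feasible vector gives an upper bound for $R$ when the table contains the exact value $\varphi(\hat x)$.

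Lower bounds can always be found by a search. A similar enumeration of candidate functions is used in [12].

**Theorem 2.2.** *For rational $M$, $\mathcal T$ and $\hat x$, the number $R(M,\mathcal T,\hat x)$ is left-computable or infinite.*

*Proof.* Let $r\ge0$ be rational and $\mathcal D=\{x\ge0:\|x-\hat x\|\le r\}$. Then $r<R$ if and only if some $\varphi$ satisfying $\mathcal T$ gives no solution in $\mathcal D$.

Take such a $\varphi$, and an integer $b$ such that $[0,b]^n$ contains $\mathcal D$ and all $x^k$. Let $N$ be a multiple of all denominators in $\mathcal T$. Interpolate the values $\lfloor N\varphi_i(j/N)\rfloor/N$, $0\le j\le Nb$, linearly, and continue by a constant. The resulting function is increasing and satisfies $\mathcal T$. By Lemma 2.1 it gives no solution in $\mathcal D$ if $N$ is large.

Rational piecewise linear functions can be enumerated. For each of them, existence in $\mathcal D$ is decided by finitely many linear programs. So the rationals below $R$ can be listed. □

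**Theorem 2.3.** *For rational data and a P-matrix $M$, the number $R(M,\mathcal T,\hat x)$ is rational and can be computed exactly.*

*Proof.* For a P-matrix, each problem (1.1) has exactly one solution [2, Theorem 2.3]. Hence $R=\sup_{x\in\Sigma}\|x-\hat x\|$, where $\Sigma$ is the set of these solutions as $\varphi$ ranges over the functions satisfying $\mathcal T$.

A point $x^0$ lies in $\Sigma$ if and only if there are vectors $y^0$ and $y^k\in[\underline y^k,\overline y^k]$, $k\ge1$, with

$$\min\{x^0,Mx^0+y^0\}=0,\qquad x_i^k\le x_i^l\ \Rightarrow\ y_i^k\le y_i^l\quad\text{for all }i\text{ and all }k,l\ge0.$$

This is a Boolean combination of rational linear inequalities. Fourier–Motzkin elimination therefore computes $R$ and shows that it is rational or infinite.

Finally, a solution $x$ and $d=x-x^1$ satisfy $d_iF_i(x)\le0$, so $d_i(Md)_i\le-d_iF_i(x^1)$ for all $i$. For a P-matrix, $\max_i d_i(Md)_i\ge c\|d\|^2$ with some $c>0$ (see [10]). Since $\mathcal T$ bounds $F(x^1)$, the set $\Sigma$ is bounded. □

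## 3 Two Functional Inequalities

In this section $\omega$ is given by a program that lists the rationals below it, and $\omega_0$ is a given rational with $0<\omega_0\le\omega\le\frac12$.

A *term* is an expression built from one variable, finitely many parameters and possibly the constant $1$. The permitted operations are rational linear combinations, $(\cdot)^+$, and application of symbols for unknown functions $\mathbb R\to\mathbb R$. Minima and absolute values of terms are terms.

We use the Davis–Putnam–Robinson–Matiyasevich theorem [11]: every recursively enumerable subset of $\mathbb N^j$ is a projection of the set of zeros, over $\mathbb N$, of an integer polynomial. Apply it to the set of triples $(e,k_1,k_2)$ such that $k_2\ge1$ and program $e$ lists $k_1/k_2$. Substitute the given program and square the polynomial. We obtain an integer polynomial $P\ge0$ such that, for $k_1,k_2\in\mathbb N$,

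$$k_1<\omega k_2\iff P(k_1,\dots,k_m)=0\ \text{ for some }k_3,\dots,k_m\in\mathbb N.\tag{3.1}$$

The number $m$ and a bound $D$ for the degree do not depend on the program.

The next lemma follows Richardson's idea [13] of turning a Diophantine equation into real inequalities by means of a periodic function. Multiplication is obtained from the tent map, as in [16]. Here both functions are unknowns, and the inequalities themselves must force them to be accurate enough.

**Lemma 3.1.** *One can construct a term $A(t)$ with function symbols $f,p$ and parameters $\theta,\varepsilon,h,\zeta_1,\dots,\zeta_m$ that has the following properties.*

(i) *If $A>0$ on $[0,1]$ for some nonnegative parameters and continuous $f,p$, then $\theta<\omega$.*

(ii) *For each $\theta\in[0,\omega)$ we have $A>0$ on $[0,1]$ for suitable values in $[0,1]$ of the other parameters and suitable 1-Lipschitz functions $f,p$ vanishing outside $(0,1)$.*

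*Proof.* Put $\tau(t)=\min\{2t,2-2t\}$, $S(t)=t-f(t)$ and

$$x\odot y=\min\Big\{1,\Big(S\big(\tfrac{x+y}2\big)-S\big(\tfrac{|x-y|}2\big)\Big)^+\Big\}.$$

Consider the polynomials

$$P^*(h,\zeta)=h^DP(\zeta/h),\qquad Q_1=h\,(h^D-P^*(h,\zeta)),\qquad Q_2=h\,(\zeta_1-\theta\zeta_2).$$

Let $\tilde Q_j$ be the term obtained by evaluating each monomial of $Q_j$ with $\odot$. Let the integer $C_0$ be at least $3\deg Q_j$ times the sum of the absolute coefficients of $Q_j$, for $j=1,2$. Let $\Lambda$ be an integer Lipschitz constant of $P^*(h,\cdot)$ on $[0,2]^m$, valid for all $h\in[0,1]$.

Define $A$ as the minimum of the terms $1-c$, where $c$ runs through the parameters, and of

$$\varepsilon-\big|f(t)-\tfrac14\tau(t)-\tfrac14f(\tau(t))\big|,\tag{3.2}$$

$$\varepsilon+p(t)-p((t-h)^+)-(\min\{t,h-t\})^+,\tag{3.3}$$

$$\varepsilon+p(0)-p(\zeta_i),\qquad i=1,\dots,m,\tag{3.4}$$

$$\tilde Q_1-(C_0+3\Lambda)\varepsilon,\qquad \tilde Q_2-(C_0+6)\varepsilon.\tag{3.5}$$

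(i) All parameters lie in $[0,1)$. The function $f_0(t)=t(1-t)$ satisfies $f_0=\frac14\tau+\frac14f_0\circ\tau$ on $[0,1]$. So (3.2) gives $\Delta\le\varepsilon+\Delta/4$ for $\Delta=\max_{[0,1]}|f-f_0|$. It follows that $|x\odot y-xy|\le2\Delta\le3\varepsilon$ on $[0,1]^2$, and hence $|\tilde Q_j-Q_j|\le C_0\varepsilon$. By (3.5),

$$Q_1>3\Lambda\varepsilon,\qquad Q_2>6\varepsilon .$$

In particular $h>0$. Adding the inequalities given by (3.3) at $t,t-h,\dots,t-\lfloor t/h\rfloor h$ yields

$$p(t)-p(0)>\operatorname{dist}(t,h\mathbb Z)-(1+1/h)\varepsilon,\qquad 0\le t\le1.$$

Let $hk_i$ be a multiple of $h$ nearest to $\zeta_i$. Then $k_i\in\mathbb N$ and $hk_i\le2$, and (3.4) gives $|\zeta_i-hk_i|\le3\varepsilon/h$. Therefore

$$h^{D+1}(1-P(k))\ge Q_1-3\Lambda\varepsilon>0,\qquad h^2(k_1-\theta k_2)\ge Q_2-6\varepsilon>0.$$

The nonnegative integer $P(k)$ must vanish. By (3.1), $\theta k_2<k_1<\omega k_2$, so $\theta<\omega$.

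(ii) Choose $k\in\mathbb N^m$ with $P(k)=0$ and $\theta k_2<k_1$. Put $h=1/(2+\max_i k_i)$ and $\zeta=hk$. On $[0,1]$ take $f=f_0$ and $p=\operatorname{dist}(\cdot,h\mathbb Z)$, and extend both by zero. The terms (3.2)–(3.4) equal $\varepsilon$, and $\tilde Q_j=Q_j>0$. Any sufficiently small $\varepsilon>0$ will do. □

The unknown functions will later be stored in small perturbations. We therefore need a version in which they may have arbitrarily small amplitude.

**Lemma 3.2.** *One can construct a term $E(s)$ without the constant $1$, with three function symbols and with a distinguished parameter $u$, that has the following properties.*

(i) *For all nonnegative parameters and continuous functions there is an $s\in[0,\omega u]$ with $E(s)\le0$.*

(ii) *Let $u\ge1$, $0\le r<\omega u$ and $0<\lambda_0\le1$. Then $E>0$ on $[0,r]$ for suitable values in $[0,\lambda_0]$ of the other parameters and suitable 1-Lipschitz functions that vanish on $(-\infty,0]$ and have total variation at most $\lambda_0$.*

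*Proof.* Introduce a function symbol $\psi$ and parameters $u,\gamma$. Abbreviate

$$\psi_0(x)=\psi(x)-\psi(0),\qquad\lambda=\psi_0(u),\qquad t=\min\{u,s/\omega_0\}.$$

Let $A_\lambda$ be $A$ with the constant $1$ replaced by $\lambda$. For $\lambda>0$ we have $A_\lambda(\lambda x)=\lambda A(x)$, where on the right the parameters are divided by $\lambda$ and the functions are $f(\lambda\,\cdot)/\lambda$ and $p(\lambda\,\cdot)/\lambda$. Define $E$ as the minimum of

$$\lambda,\qquad A_\lambda(\psi_0(t)),\qquad\theta-\psi_0(s)-2\gamma,\tag{3.6}$$

$$\gamma-\big|\psi_0(t)-\tfrac12\psi_0(\min\{2t,u\})-\tfrac12\psi_0((2t-u)^+)\big|.\tag{3.7}$$

(i) Suppose $E>0$ on $[0,\omega u]$. Then $\lambda>0$, so $u>0$. Since $\omega_0\le\omega$, the value $t$ runs through $[0,u]$, and $\psi_0(t)$ covers $[0,\lambda]$. Lemma 3.1 gives $\theta<\lambda\omega$.

The function $\rho(x)=\psi_0(x)-\lambda x/u$ vanishes at $0$ and $u$. Expression (3.7) does not change if $\psi_0$ is replaced by $\rho$, and one of its last two arguments is always $0$ or $u$. Thus $\max|\rho|\le\gamma+\frac12\max|\rho|$ on $[0,u]$. We obtain

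$$\psi_0(\omega u)\ge\lambda\omega-2\gamma>\theta-2\gamma .$$

So the third term in (3.6) is negative at $s=\omega u$, a contradiction.

(ii) Take $\psi(x)=\lambda_0\min\{x^+/u,1\}$, so that $\lambda=\lambda_0$. Choose $\theta_0\in(r/u,\omega)$. Scale the parameters and functions that Lemma 3.1(ii) provides for $\theta_0$ by $\lambda_0$, and put $\gamma=\lambda_0(\theta_0-r/u)/4$. Then all terms in (3.6) and (3.7) are positive on $[0,r]$. □

## 4 Error Estimation from Two Function Values

**Theorem 4.1.** *There are fixed integers $n,\nu$ and an algorithm with the following property. The input is a rational $\omega_0>0$ and a program listing the rationals below a number $\omega\in[\omega_0,\frac12]$. The output is a matrix $M\in\mathbb Q^{n\times n}$ and a vector $q\in\mathbb Q^n$ with $q_\nu=-1$. The diagonal of $M$ is positive, and $m_{1n}$ is the only nonzero entry above it. Whenever*

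$$q-\mathbf 1\le\underline q<q<\overline q\le q+\mathbf 1,\tag{4.1}$$

*we have*

$$R(M,\mathcal T,0)=\omega\,|\underline q_\nu|\tag{4.2}$$

*for each of the following tables:*

(a) *the two exact values $\varphi(0)=\underline q$ and $\varphi(\mathbf 1)=\overline q$;*

(b) *the enclosures $\underline q\le\varphi(x^k)\le\overline q$ at any finite set of points of $[0,1]^n$ that includes $0$ and $\mathbf 1$.*

The idea is to let the first unknown act as a clock. As it increases, the other rows carry out a sequence of tests, and a failed test produces a solution close to $0$. Every row is perturbed by $\varphi$, so the earlier tests compare the rows with one another. The last test evaluates $E$. The representation of feedforward networks by triangular complementarity problems, used in Step 1, is known (see [4]).

*Proof.* **Step 1: Reduction to one equation.** We call the indices *nodes*, and we use the same name for a node and its value. Write $x_i=\sigma_iv_i$, with positive rationals $\sigma_i$ to be chosen later. We define $M$ and $q$ by

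$$(Mx+q)_i=v_i-g_i,$$

where the *input* $g_i$ is a rational affine function of $v$. For $1<i<n$ it will depend only on $v_1,\dots,v_{i-1}$. We put

$$g_1=v_n,\qquad g_n=v_1+G,$$

where $G$ is a linear form in $v_2,\dots,v_{n-1}$. Then $M$ has the asserted shape.

Let $\varphi_i(x_i)=q_i+\chi_i(v_i)$ with continuous increasing functions $\chi_i:\mathbb R_+\to[-1,1]$. The $i$-th complementarity condition is equivalent to $v_i=J_i(g_i)$. Here $J_i$ is zero on $(-\infty,\chi_i(0)]$ and is the inverse of $v\mapsto v+\chi_i(v)$ on $[\chi_i(0),\infty)$. The function $J_i$ is increasing and 1-Lipschitz, and

$$(g-1)^+\le J_i(g)\le(g+1)^+.\tag{4.3}$$

Rows $2,\dots,n-1$ determine $v_2,\dots,v_{n-1}$, and hence $G$, as continuous functions of $T=v_1$. For $T\ge2$, row 1 says $v_n=T+\chi_1(T)>0$. Row $n$ then says

$$G(T)=\kappa(T):=\chi_1(T)+\chi_n(T+\chi_1(T)).\tag{4.4}$$

So the solutions with $T\ge2$ correspond exactly to the roots of (4.4) in $[2,\infty)$. The function $\kappa$ is continuous and increasing, and $|\kappa|\le2$.

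**Step 2: Working nodes and tests.** In the term $E$ substitute

$$f=2(H_2-H_1),\qquad p=2(H_4-H_3),\qquad\psi=2(H_6-H_5)$$

with new symbols $H_1,\dots,H_6$, and put $H_0(g)=g^+$. The evaluation of $E$ becomes a list of instructions

$$z_j=H_{i(j)}(L_j),\quad j=1,\dots,l,\qquad E=L_{l+1}.\tag{4.5}$$

Each $L_j$ is a homogeneous linear form in $s$, the parameters and $z_1,\dots,z_{j-1}$. Let the integer $W$ bound the sum of the absolute coefficients of each form. Put $\Theta=(W+1)^l+1$ and

$$\xi=L_{l+1}-\sum_{j=1}^lz_j-\Theta d_3 ,$$

where $d_3$ is one of the following *working nodes*.

| Working node | Basic input | Coefficient in $G$ |
|---|---|---|
| parameter $u$, with index $\nu$ | $1$ | $0$ |
| each other parameter of $E$ | $0$ | $0$ |
| $d_1,\ d_2,\ d_3$ | $0$ | $1,\ 1,\ -1$ |
| $b_1,\dots,b_6$ | $0$ | $-1$ |
| $z_j$, $1\le j\le l$ | $L_j$ | $1$ |
| $z_+,\ z_-$ | $\xi,\ -\xi$ | $1,\ -1$ |

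The node $z_j$ has *type* $i(j)$, and $z_\pm$ have type $0$. Only multiples of other nodes will be added to the basic inputs, so $q_\nu=-1$. Write $\delta_j=J_{d_j}(0)$.

A *test* $k$ consists of a sign, a set of working nodes that are *on*, and a *sweep node* $t_k$ of its own. The sweep node may be added, with some coefficients, to inputs of working nodes and to $G$. For $t\ge0$, let $G_k(t)$ be the value of $G$ obtained by setting $t_k=t$, evaluating the nodes that are on by $v_i=J_i(g_i)$, and setting all other nodes to zero. We use three groups of tests.

*Constant tests.* Their sweep nodes enter nowhere. There are two negative tests, with the sets $\emptyset$ and $\{d_1,d_2,d_3\}$. Their values are $0$ and $\delta_1+\delta_2-\delta_3$. There are two positive tests, with the sets $\{d_1\}$ and $\{d_2\}$. Their values are $\delta_1$ and $\delta_2$.

*Comparison tests.* For each $z\in\{z_1,\dots,z_l,z_+,z_-\}$ and each $\alpha\in\{1,-1\}$ there is one negative test.

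- If $z$ has type $i\ge1$, the nodes $z$ and $b_i$ are on, and $\alpha t_k$ is added to both inputs. The value is $Q(t)=J_z(\alpha t)-J_{b_i}(\alpha t)$.
- If $z$ has type $0$, only $z$ is on, and $\alpha t_k$ is added to its input. With $\beta=\pm1$ the coefficient of $z$ in $G$, we add $-\beta\alpha^+t_k$ to $G$. The value is $Q(t)=\beta\,(J_z(\alpha t)-(\alpha t)^+)$.

Each of these has a positive copy, with its own sweep node, in which $d_1$ is also on. The value of the copy is $Q(t)+\delta_1$.

*Main test.* This test is positive. Its sweep node is the variable $s$ in the forms $L_j$. The parameters, $d_3$, all $z_j$ and $z_\pm$ are on. Its value is $\sum_jz_j+z_+-z_--\delta_3$.

By (4.3) we can compute an integer $B\ge1$ that bounds all $|L_j|$ and $|\xi|$ in the main test, for $0\le s\le1$ and all $\chi$.

**Step 3: Control nodes.** Number the tests $1,\dots,K$, so that the negative tests are $1,\dots,K_0$ and the main test is $K$. Put

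$$I_k=[8k,8k+2],\qquad I_k^*=[8k-1,8k+3],\qquad T_0=8K_0+5,\qquad T_1=8K+4 .$$

A *profile* is a continuous function $\pi$ on $\mathbb R_+$ that has integer values at the integers, is affine between them, and is constant on $[T_1,\infty)$. It can be written as $\pi(T)=\pi(0)+\sum_{j=0}^{T_1}\pi_j(T-j)^+$.

Introduce *ramp nodes* $\rho_0,\dots,\rho_{T_1}$ with inputs $N(T-j)$. A *control node* with profile $\pi$ has the input $\pi(0)+\sum_j\pi_j\rho_j/N$. We take the positive integer $N$ at least as large as $\sum_j|\pi_j|$ for all profiles below. By (4.3), the value $v$ of a control node satisfies

$$(\pi(T)-2)^+\le v\le(\pi(T)+2)^+.\tag{4.6}$$

In particular, $v$ is exactly zero where $\pi=-2$, whatever $\chi$ is. If $\chi_i=0$ at all ramp and control nodes, then $v=\pi(T)^+$.

We specify the control nodes by the values of their profiles at the integers.

- The *sweep* $t_k$ has the value $B+2$ at $8k+1$, and $-2$ elsewhere.
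- Each working node has a *switch*, which is subtracted from its input. It has the value $-2$ in $I_k^*$ if the node is on in test $k$, and $C+5$ elsewhere.
- The *guard* $e_-$ has the value $C+5$ at the integers below $T_0$ that lie in no $I_k$, and $-2$ elsewhere. The guard $e_+$ is defined in the same way with the integers above $T_0$. We add $e_+-e_-$ to $G$.
- The *marker* $w$ has the value $1$ at $0,1,2,T_0-1,T_0,T_0+1$, and $-2$ elsewhere. It enters no input.

The integer $C\ge B$ is chosen so that, for all $T$ and $\chi$, it bounds the values of the working nodes, their inputs before the switch is subtracted, and $|G-e_++e_-|$. This choice is not circular. Sweeps lie in $[0,B+4]$ and switches are nonnegative, so (4.3) gives such a bound by induction over the working nodes, regardless of the profiles of the switches.

The order of the nodes is $v_1$, ramps, control nodes, working nodes, $v_n$. Their number and the index $\nu$ depend only on $m$ and $D$, if we retain monomials with coefficient zero in Lemma 3.1. We put $\sigma_i=1$ for the two nodes $s$ and $w$, and

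$$\sigma_i=\omega_0/\max\{NT_1+1,\ C+7\}$$

for all others. In a solution with $2\le T\le T_1$, every component of $x$ other than $s$ and $w$ is then at most $\omega_0$. This completes the construction of $M$ and $q$.

Let $T\in I_k^*$. By (4.6), the marker, all sweeps other than $t_k$, and the guard of the sign opposite to that of test $k$ vanish. So do the switches of the nodes that are on. Every other working node has input at most $C-(C+3)$ and vanishes. Hence

$$G(T)=G_k(t_k(T))\pm e_\pm(T),\qquad T\in I_k^*,\tag{4.7}$$

with the sign of test $k$. Moreover,

$$\pm G(8k-1)\ge3,\qquad e_\pm=0\ \text{ on }I_k,\qquad t_k(8k)=0,\qquad t_k(8k+1)\ge B.\tag{4.8}$$

**Step 4: The upper bound.** Every function satisfying (a) or (b) satisfies $\underline q\le\varphi\le\overline q$ on $[0,1]^n$. Let $\varphi$ be such a function, and put $r=\omega|\underline q_\nu|$. Since $1<|\underline q_\nu|\le2$, we have $\omega_0\le r\le1$. Suppose that there is no solution in $[0,r]^n$. We may take $\varphi_i$ constant beyond $1$, so that Step 1 applies.

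For $k<K$ we have $s=w=0$ on $I_k^*$. A root of (4.4) in this interval would give a solution of norm at most $\omega_0$. So $G-\kappa$ has constant sign on $I_k^*$, and by (4.8) this is the sign of the test. For $k=K$ the same argument applies from $8K-1$ up to the first $T$ at which $s=r$. That point lies in $[8K,8K+1]$.

Put $c=\kappa(T_0)$. The negative tests lie to the left of $T_0$, the positive ones lie to the right, and $\kappa$ is increasing. So (4.7), (4.8) and the continuity of the sweeps give

$$G_k(t)<c\quad(k\le K_0),\qquad G_k(t)>c\quad(k>K_0).\tag{4.9}$$

This holds for $0\le t\le B$ if $k<K$, and for $0\le t\le r$ if $k=K$.

The constant tests give $0<c<\delta_1$, $c<\delta_2$ and $\delta_1+\delta_2-\delta_3<c$. Hence $\delta_3>\delta_1$. Each pair of comparison tests gives $c-\delta_1<Q(t)<c$, so $|Q(t)|<\delta_1$. Interpret $H_i$ as $J_{b_i}$ for $i=1,\dots,6$. Then every node $z$ of type $i\ge0$ satisfies

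$$|J_z-H_i|<\delta_1\quad\text{on }[-B,B].\tag{4.10}$$

Give the parameters of $E$ the values they have in the main test. These values are nonnegative and independent of $s$. Since $\chi_\nu\ge\underline q_\nu+1$, we have $u=J_\nu(1)\le|\underline q_\nu|$.

For $0\le s\le r$, compare the main test with the exact evaluation (4.5). The $H_i$ are 1-Lipschitz, so by (4.10) the error in $z_j$ is at most $\delta_1$ plus $W$ times the largest earlier error. It is thus at most $(W+1)^{j-1}\delta_1$, and the error in $L_{l+1}$ is at most $(\Theta-1)\delta_1$. Also $|z_+-z_--\xi|\le2\delta_1$, again by (4.10). Consequently

$$0<c<G_K(s)\le E(s)+(\Theta+1)(\delta_1-\delta_3)<E(s),\qquad 0\le s\le r .$$

Since $\omega u\le r$, this contradicts Lemma 3.2(i). Thus $R\le\omega|\underline q_\nu|$ for both tables.

**Step 5: The lower bound.** Let $0\le r<\omega|\underline q_\nu|$, so that $r<1$. Put $u=|\underline q_\nu|$ and

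$$\lambda_0=\min_i\min\{q_i-\underline q_i,\ \overline q_i-q_i\}\in(0,1].$$

Take the parameters and functions of Lemma 3.2(ii). Choose $c>0$ with $4c\le\lambda_0$ and $E>(4\Theta+5)c$ on $[0,r]$.

Write $f=2(V_1-V_2)$, where $2V_1$ and $2V_2$ are the positive and negative variations of $f$. Define $V_3,V_4$ from $p$ and $V_5,V_6$ from $\psi$ in the same way. Each $V_i$ is increasing and $\frac12$-Lipschitz, vanishes on $(-\infty,0]$, and is at most $\lambda_0$. The functions $H_i(g)=g^+-V_i(g)$ represent $f,p,\psi$ as in Step 2, and they are increasing homeomorphisms of $\mathbb R_+$. We choose $\chi$ as follows.

- At $b_i$ and at all nodes of type $i\ge1$, take $\chi=V_i\circ H_i^{-1}$. Then $J=H_i$.
- At the node $u$, take $\chi\equiv1-u$. At every other parameter node, take $\chi$ equal to minus the chosen value of the parameter.
- At $d_1,d_2,d_3$, take the constants $-2c,-2c,-4c$. Then $\delta_1=\delta_2=2c$ and $\delta_3=4c$.
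- Take $\chi_1\equiv c$, and $\chi\equiv0$ at all remaining nodes. Then $\kappa\equiv c$.

The resulting function $\varphi^\circ$ satisfies $\underline q\le\varphi^\circ\le\overline q$. For all $t\ge0$, every negative test has the value $0$, and every positive test other than the main test has the value $2c$. The main test has the value $E(s)-4(\Theta+1)c$, which exceeds $c$ for $0\le s\le r$.

Suppose that $\varphi^\circ$ gives a solution in $[0,r]^n$. Then $s\le r$ and $w<1$. The latter implies $T>2$ and $|T-T_0|>1$, so $G(T)=c$ by (4.4). If $T$ lies in some $I_k^*$, then (4.7) gives $G(T)\le0$ or $G(T)>c$. Otherwise one guard equals $C+5$ and the other vanishes, so $|G(T)|\ge5$. Both cases are impossible.

It remains to match the two exact values. For $j=1,2,\dots$ put

$$\varphi_i^{(j)}(x_i)=\min\{\varphi_i^\circ(x_i),\ \underline q_i+jx_i\},\qquad 0\le x_i\le r.$$

Continue this function linearly to the value $\overline q_i$ at $1$, and by a constant beyond $1$. Then $\varphi^{(j)}$ satisfies (a), and hence (b).

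Suppose that each $\varphi^{(j)}$ gives a solution $x^{(j)}\in[0,r]^n$, and pass to a subsequence with limit $x$. From $\varphi^\circ\ge\varphi^{(j)}$ on this cube we get $Mx+\varphi^\circ(x)\ge0$. If $x_i>0$, then for large $j$ we have $x_i^{(j)}>0$ and $\varphi_i^{(j)}(x_i^{(j)})=\varphi^\circ_i(x_i^{(j)})$. Hence $(Mx+\varphi^\circ(x))_i=0$. So $x$ is a solution for $\varphi^\circ$, which we have excluded.

Thus some $\varphi^{(j)}$ gives no solution in $[0,r]^n$, and $R>r$ for both tables. This proves (4.2). □

## 5 Consequences and Remarks

By a *verification method* we mean an algorithm that receives rational $M,\mathcal T,\hat x$ and prints a finite or infinite list of rationals, each at least $R(M,\mathcal T,\hat x)$. A search for feasible vectors is such a method. So is a search through any other family of valid certificates that can be checked mechanically.

**Corollary 5.1.** *Let $n$ be the dimension in Theorem 4.1.*

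(a) *A positive real number is the best error bound for some rational data if and only if it is left-computable. Each such number occurs in dimension $n$ with two exact function values.*

(b) *For every verification method and every $\Gamma\ge1$, there are rational data in dimension $n$, with two exact function values and $0<R\le1$, for which the method prints no bound $r\le\Gamma R$.*

(c) *No algorithm decides, for $M\in\mathbb Q^{n\times n}$ and $q\in\mathbb Q^n$, whether there is an $\eta>0$ such that every continuous increasing diagonal $\varphi$ with $\|\varphi-q\|\le\eta$ on $[0,1]^n$ gives a solution of (1.1) in $[0,\frac14]^n$.*

*In all three statements $M$ may be restricted to matrices with positive diagonal and only one nonzero entry above it.*

*Proof.* (a) Necessity is Theorem 2.2. With $\underline q=q-\mathbf 1$ and $\overline q=q+\mathbf 1$, Theorem 4.1 gives $R=2\omega$, which covers all left-computable numbers in $(0,1]$. Rescaling $x$ by a positive integer gives the others.

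(b) Fix a rational $\omega_0$ with $0<2\Gamma\omega_0<1$. Given a Turing machine, list the rationals below $\omega_0$ while simulating the machine. If it halts, also list the rationals below $\frac12$. Apply Theorem 4.1 to this program, with the values used in (a). Then $R=1$ if the machine halts, and $R=2\omega_0$ otherwise. A method that always printed some $r\le\Gamma R$ would print a number below $1$ exactly for the machines that do not halt. But these machines cannot be enumerated.

(c) Use the same program with $\omega_0=\frac18$. For $0<\eta\le1$, Theorem 4.1(b) shows that the best bound over the stated class is $\omega(1+\eta)$. If the machine does not halt, this is at most $\frac14$. If it halts, it exceeds $\frac12$ for every such $\eta$, and a larger $\eta$ only enlarges the class. □

**Example 5.2.** Let $\mathcal H\subset\{1,2,\dots\}$ be recursively enumerable but not decidable, and let $\omega=\sum_{k\in\mathcal H}4^{-k}$. This number is left-computable and not computable [14]. Theorem 4.1 gives one rational matrix whose best error bound is an uncomputable number for every rational pair of values in the range (4.1). If the single entry $m_{1n}$ is replaced by zero, the matrix becomes a triangular H-matrix with positive diagonal. A feasible vector then always exists [2, Theorem 2.4], and the best bound is rational by Theorem 2.3.

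**Remark 5.3.** Irregular or locally constant functions are not the cause of (4.2). The Bernstein polynomials of $\varphi_i^{(j)}$ in Step 5 have the prescribed values at $0$ and $1$, are strictly increasing on $[0,1]$, and converge uniformly. By Lemma 2.1, formula (4.2) remains true if the supremum in (1.3) is restricted to functions whose components are strictly increasing polynomials on $[0,1]$.

**Remark 5.4.** Table (b) describes what is learned by evaluating the constant function $\varphi\equiv q$ with a common positive tolerance. In that situation, further evaluations in $[0,1]^n$ do not change $R$, and a smaller tolerance changes only the factor $|\underline q_\nu|$. The proof uses both a lower and an upper bound for $\varphi$, so it says nothing about tables with a single point. The dimension $n$ comes from a universal Diophantine equation, and we have not tried to make it small.

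## References

[1] G.E. Alefeld and X. Chen, A regularized projection method for complementarity problems with non-Lipschitzian functions, *Math. Comp.* **77**, 379–395 (2008).

[2] G. Alefeld and Z. Wang, Bounding the error for approximate solutions of almost linear complementarity problems using feasible vectors, manuscript.

[3] E. Asarin and A. Bouajjani, Perturbed Turing machines and hybrid systems, in *Proc. 16th IEEE Symposium on Logic in Computer Science*, 269–278 (2001).

[4] A. Aydinoglu, M. Fazlyab, M. Morari and M. Posa, Stability analysis of complementarity systems with neural network controllers, in *Proc. Hybrid Systems: Computation and Control* (2021).

[5] X. Chen and S. Xiang, Computation of error bounds for P-matrix linear complementarity problems, *Math. Prog. Ser. A* **106**, 513–525 (2006).

[6] S.J. Chung, NP-completeness of the linear complementarity problem, *J. Optim. Theory Appl.* **60**, 393–399 (1989).

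[7] P. Franek and M. Krčál, Robust satisfiability of systems of equations, *J. ACM* **62**(4) (2015); arXiv:1402.0858.

[8] P. Franek, S. Ratschan and P. Zgliczynski, Quasi-decidability of a fragment of the first-order theory of real numbers, *J. Automat. Reason.* **57**, 157–185 (2016); arXiv:1309.6280.

[9] M. Hochman and T. Meyerovitch, A characterization of the entropies of multidimensional shifts of finite type, *Ann. of Math.* **171**, 2011–2038 (2010).

[10] R. Mathias and J.S. Pang, Error bounds for the linear complementarity problem with a P-matrix, *Linear Algebra Appl.* **132**, 123–136 (1990).

[11] Yu.V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, Cambridge, MA, 1993.

[12] S. Ratschan, Deciding predicate logical theories of real-valued functions, arXiv:2306.16505.

[13] D. Richardson, Some undecidable problems involving elementary functions of a real variable, *J. Symbolic Logic* **33**, 514–520 (1968).

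[14] E. Specker, Nicht konstruktiv beweisbare Sätze der Analysis, *J. Symbolic Logic* **14**, 145–158 (1949).

[15] J.F. Traub, G.W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press, New York, 1988.

[16] D. Yarotsky, Error bounds for approximations with deep ReLU networks, *Neural Networks* **94**, 103–114 (2017).
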